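# Semidefinite approximations with guaranteed accuracy for robust truss topology optimization under uncertain node locations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study minimization of the worst-case compliance of a truss whose node locations range over an ellipsoid. Hashimoto and Kanno gave a safe semidefinite programming (SDP) approximation of this problem and left its tightness open. We give an SDP problem of comparable size that is safe and never more conservative. Suppose that the ground structure is stable in every admissible geometry. Let $\varepsilon=\Gamma\rho$, where $\rho$ is the largest relative perturbation of a member and $\Gamma$ is a condition number of the ground structure. For $\varepsilon\le1/2$, the new problem has approximation ratio at most $1+100\varepsilon^{3/2}$, whereas the earlier one can return designs with relative error of order $\varepsilon$. For $\rho\le1/2$ and bounded $\varepsilon$, a second safe SDP problem of polynomial size attains any fixed ratio above one. Unless P = NP, no polynomial-time approximation of the optimal value improves the exponent $3/2$, and none has a constant ratio when $\varepsilon$ is unrestricted.

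**Keywords** Robust optimization · Topology optimization · Geometric uncertainty · Semidefinite programming · Approximation ratio

## 1 Introduction

A structure is never built exactly as drawn. This matters for optimized trusses, which are often mechanisms that carry the load only in the nominal geometry. Robust optimization (Ben-Tal et al. 2009) therefore imposes the constraints for all data in a given set. The resulting problem is usually replaced by a safe approximation, that is, a tractable problem whose feasible solutions are all robustly feasible. One then needs to know how much performance the replacement costs.

For loads in an ellipsoid, nothing is lost: Ben-Tal and Nemirovski (1997) found an exact SDP formulation. For random node locations, Guest and Igusa (2008) converted small perturbations into equivalent loads, and Fu et al. (2017) used a Neumann expansion. Worst-case geometric uncertainty has been treated through order statistics (Shen et al. 2021) and first-order sensitivities (Wang et al. 2026). Among general methods for robust SDP, that of Oishi (2006) divides the parameter region and has an error bound. A uniform division, however, needs exponentially many subregions in the number of uncertain parameters.

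The closest work is that of Hashimoto and Kanno (2015). Their Theorem 1 shows that a certain SDP problem is a safe approximation when the node locations lie in an ellipsoid. It lets each member take its own worst perturbation, and they left the approximation ratio open. We know of no later bound on the ratio of a polynomial-size approximation of this problem.

This paper proves such bounds for ground structures that are stable in every admissible geometry. They depend on the dimensionless parameter $\varepsilon=\Gamma\rho$ of Section 2.2, and not otherwise on the size of the structure.

- A compact safe SDP problem accepts every solution of the earlier one and has ratio at most $1+100\varepsilon^{3/2}$ for $\varepsilon\le1/2$ (Theorem 1).
- For $\rho\le1/2$ and $0<\gamma\le1$, a safe SDP problem of size $m^{O(1+\varepsilon^2/\gamma^2)}$ has ratio at most $1+\gamma$, where $m$ is the number of members (Theorem 2). Here $\varepsilon$ need not be small.
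- The designs returned by the earlier formulation can be suboptimal by a factor $1+\varepsilon/7$ (Theorem 3).
- Approximating the optimal value with an exponent larger than $3/2$ is NP-hard. So is approximating it within any constant factor when $\varepsilon$ is unrestricted (Theorem 4).

Several tools are borrowed. The memberwise multipliers are those of Hashimoto and Kanno, and our coupling term is a variable version of the equivalent loads of Guest and Igusa. The series in Lemma 2 imitates the construction of weights by Rubio de Francia (1984). Lemma 4 is the perceptron covering argument of Zhang (2002); see Brandão and Harrow (2015) for related uses of small nets. The reductions start from a cubic form of Nesterov (2003).

Section 2 sets up the problem. Section 3 develops the two formulations, Section 4 proves the lower bounds, and Section 5 concludes. Auxiliary facts are in the Appendix.

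We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbf 1$ for the all-ones vector, and $\mathcal B$ for the closed unit ball of $\mathbb R^l$. A matrix $P$ is *stochastic* if it is nonnegative and $\mathbf 1^\top P=\mathbf 1^\top$.

## 2 Fundamentals of robust compliance optimization

Section 2.1 restates the model of Hashimoto and Kanno in normalized variables. Section 2.2 introduces the parameter that governs our bounds.

### 2.1 The robust problem and its existing approximation

Consider a linearly elastic ground structure in $\mathbb R^d$, $d\in\{2,3\}$, with $m$ members, $p$ degrees of freedom, Young's modulus $E$ and load $f\ne0$. Node $v$ has displacement $u^{(v)}$ and location
$$\tilde x^{(v)}+rA^{(v)}z,\qquad z\in\mathcal B .$$
Here $r>0$, and the blocks $A^{(v)}$ form a matrix $A$ with $\|A\|=1$. For member $i=(v,v')$ of nominal length $L_i$, put
$$n_i=\frac{\tilde x^{(v)}-\tilde x^{(v')}}{L_i},\qquad G_iu=\frac{u^{(v)}-u^{(v')}}{L_i},\qquad D_i=\frac{r(A^{(v)}-A^{(v')})}{L_i}.$$
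The perturbed member vector is $L_i(n_i+D_iz)$. We assume that it never vanishes, so that the stiffness is defined. Let $\rho_i=\|D_i\|\le2r/L_i$ and $\rho=\max_i\rho_i$. We exclude the nominal case $\rho=0$. Define
$$e_i(u)=n_i^\top G_iu,\qquad g_i(u,z)=(n_i+D_iz)^\top G_iu,\qquad \varphi_i(z)=\|n_i+D_iz\|^{-3}.$$

We replace the cross-sectional area $a_i$ by $t_i=Ea_iL_i$, and call $\mathbf 1^\top t$ the volume. The stiffness matrix then has quadratic form $\sum_it_i\varphi_ig_i^2$. With volume bound $V>0$, the robust problem is

$$
\begin{aligned}
\text{(RTO):}\quad&\text{Minimize } w\quad\text{subject to}\quad t\ge0,\ \ \mathbf 1^\top t\le V,\\
&w-2f^\top u+\sum_it_i\varphi_i(z)g_i(u,z)^2\ge0\quad(\forall u\in\mathbb R^p,\ z\in\mathcal B).
\end{aligned}\tag{1}
$$

Its optimal value is denoted by $w^*$.

We write linear matrix inequalities (LMIs) as nonnegativity conditions on quadratic functions; see Lemma 5(i). The approximation of Hashimoto and Kanno then reads

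$$
\begin{aligned}
\text{(ARTO):}\quad&\text{Minimize } w\quad\text{subject to}\quad t,\lambda\ge0,\ \ \mathbf 1^\top t\le V,\\
&w-2f^\top u+\sum_i\Big[\check\kappa_it_i(e_i^2+2e_i\eta_i)+\lambda_i\big(\eta_i^2-\|D_i^\top G_iu\|^2\big)\Big]\ge0\quad(\forall u,\eta),
\end{aligned}\tag{2}
$$

where $\check\kappa_i=(1+2r/L_i)^{-3}$. This is their problem (31), with their $\eta_i$ multiplied by $-r/L_i^2$ and their $\lambda_i$ by $L_i^4/r^2$.

### 2.2 Bracing number of a ground structure

Our ratios require the following condition. It concerns the set of all candidate members, not any particular design.

**Assumption 1** For every $z\in\mathcal B$, the equations $g_i(u,z)=0$ $(\forall i)$ imply $u=0$.

The *bracing number* $\Gamma$ is the least nonnegative number for which some stochastic $P\in\mathbb R^{m\times m}$ satisfies
$$\|G_iu\|^2\le\Gamma^2\sum_jP_{ji}\,g_j(u,z)^2\qquad(\forall i,\ u,\ z\in\mathcal B).\tag{3}$$
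Column $i$ of $P$ is thus a design of unit volume that restrains the relative motion of the ends of member $i$. We put
$$\varepsilon=\Gamma\rho .$$

Under Assumption 1, compactness shows that $\Gamma$ is finite and attained, and that (RTO) has an optimal solution. Taking $z=0$, $u\neq0$ and an index $i$ maximizing $|e_i(u)|$ gives $\Gamma\ge1$. Hence $\rho\le\varepsilon$. Neither $\Gamma$ nor $P$ appears in our formulations, and $\Gamma$ can be estimated from the nominal geometry.

**Lemma 1** *Suppose that the nominal ground structure is stable and that $\|G_iu\|\le\Gamma_0\max_j|e_j(u)|$ for all $i,u$. If $\sqrt d\,\Gamma_0\rho\le1/2$, then Assumption 1 holds and $\Gamma\le2\sqrt d\,\Gamma_0$.*

*Proof* By linear programming duality, each component of $G_iu$ has the form $\sum_jc_je_j(u)$ with $\sum_j|c_j|\le\Gamma_0$. Its square is at most $\Gamma_0^2$ times a convex combination of the $e_j^2$. Hence some stochastic $P_0$ satisfies $\|G_iu\|^2\le d\Gamma_0^2\sum_j(P_0)_{ji}e_j^2$.

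Put $X_i=\|G_iu\|^2$ and $Y_i=g_i(u,z)^2$. Since $e_j^2\le2Y_j+2\rho^2X_j$, we have
$$X\le2d\Gamma_0^2P_0^\top Y+\tfrac12P_0^\top X.$$
Iteration gives $X\le4d\Gamma_0^2P^\top Y$ with the stochastic matrix $P=\sum_{j\ge1}2^{-j}P_0^j$. Finally, $Y=0$ forces $e_i(u)=0$ for all $i$, and so $u=0$. □

**Example 1** Take an $N\times N$ square grid of spacing $h$, pinned along one side, where $N\ge2$ is a power of two. Let the members include all edges and diagonals of the cells. Then $\Gamma_0=O(\log N)$, by a discrete version of an argument of John (1961).

Indeed, suppose that all $|e_j|\le1$. The sides and diagonals of a dyadic subsquare are collinear chains of members, so their strains are at most one in magnitude. The rotations of its four sides therefore differ by $O(1)$. The rotation of a side is the mean of those of its halves, so each subdivision changes the rotations by $O(1)$. The pinned side does not rotate. Thus $\|G_iu\|=O(\log N)$ for cell edges. Any other member is spanned by a path of cell edges at most $\sqrt2$ times as long.

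By Lemma 1, $\varepsilon=O((r/h)\log N)$ whenever $(r/h)\log N$ is below an absolute constant.

The next lemma is used in both formulations. It supplies braces for a weighted set of members, together with braces for those braces, at a volume quadratic in the perturbation.

**Lemma 2** *Let Assumption 1 hold, let $\sigma>0$ satisfy $\theta=\Gamma\sigma\le1/2$, and let $y\in\mathbb R^m$ be nonnegative. There exists $b\ge0$ with $\mathbf 1^\top b\le4\theta^2\,\mathbf 1^\top y$ such that, for all $u$, $\eta$ and $z\in\mathcal B$,*
$$\sum_ib_i\big[(g_i(u,z)+\eta_i)^2+\eta_i^2\big]\ge\sigma^2\sum_i(b_i+y_i)\|G_iu\|^2.\tag{4}$$

*Proof* Put $b=\sum_{j\ge1}(2\theta^2P)^jy$, with $P$ as in (3). Then
$$\mathbf 1^\top b=\frac{2\theta^2}{1-2\theta^2}\mathbf 1^\top y\le4\theta^2\,\mathbf 1^\top y,\qquad b=2\theta^2P(b+y).$$
By (3), the right side of (4) is at most $\frac12\sum_jb_jg_j^2$. Now take $\alpha=1$ in the Cauchy–Schwarz inequality
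$$(g+\eta)^2+\eta^2/\alpha\ge g^2/(1+\alpha)\qquad(\alpha>0).\tag{5}$$
This proves (4). □

## 3 Safe approximations with guaranteed ratios

Section 3.1 gives the compact formulation and the main theorem. Section 3.2 trades size for arbitrary accuracy.

### 3.1 Compact formulation

We first bound the length factor $\varphi_i$ from below by an affine function. Define
$$\kappa_i=(1+\rho_i)^{-3},\qquad h_i(z)=3(1+\rho_i)^{-5}(\rho_i-n_i^\top D_iz).$$

**Lemma 3** *For $z\in\mathcal B$, we have $0\le h_i(z)\le6\rho\kappa_i$ and $\kappa_i+h_i(z)\le\varphi_i(z)$. If $\rho\le1/100$, then also $\varphi_i(z)\le(1+40\rho^2)(\kappa_i+h_i(z))$.*

*Proof* The bounds on $h_i$ follow from $|n_i^\top D_iz|\le\rho_i$. Put $\xi=\|n_i+D_iz\|^2$ and $\Xi=(1+\rho_i)^2$, so that
$$\Xi-\xi=2(\rho_i-n_i^\top D_iz)+\rho_i^2-\|D_iz\|^2 .$$
Taylor's theorem for $\xi^{-3/2}$ at $\Xi$ gives, for some $\xi'\in[\xi,\Xi]$,
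$$\varphi_i-\kappa_i-h_i=\tfrac32\Xi^{-5/2}\big(\rho_i^2-\|D_iz\|^2\big)+\tfrac{15}8(\xi')^{-7/2}(\Xi-\xi)^2\ge0 .$$
If $\rho\le1/100$, then $\xi\ge(1-\rho_i)^2$ and $\Xi-\xi\le4\rho$. The expression is therefore at most $[\frac32+30(1-\rho)^{-7}]\rho^2\le40\rho^2\kappa_i$. □

In (2), $\eta_i$ stands for $z^\top D_i^\top G_iu$, but only a bound on its magnitude is kept. We also keep the defining equation, with a multiplier $\omega_i$, so that all members are tied to the same $z$. For variables $t,\nu,\chi,\omega,\lambda\in\mathbb R^m$, put

$$
\begin{aligned}
Q_i(u,z,\eta)={}&\kappa_it_i(e_i+\eta_i)^2+h_i(z)\big[2\nu_i(e_i+\eta_i)-\chi_i\big]\\
&+2\omega_i\big(z^\top D_i^\top G_iu-\eta_i\big)+\lambda_i\big(\eta_i^2-\|D_i^\top G_iu\|^2\big).
\end{aligned}
$$

The compact formulation is

$$
\begin{aligned}
\text{(CRTO):}\quad&\text{Minimize } w\quad\text{subject to}\quad \mathbf 1^\top t\le V,\ \ \lambda\ge0,\ \ \mu\ge0,\ \ \begin{bmatrix}t_i&\nu_i\\ \nu_i&\chi_i\end{bmatrix}\succeq O\ \ (\forall i),\\
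&Q:=w-2f^\top u+\sum_iQ_i-\mu(1-\|z\|^2)\ge0\quad\big(\forall(u,z,\eta)\in\mathbb R^{p+l+m}\big).
\end{aligned}
$$

The function $Q$ is quadratic in $(u,z,\eta)$, with coefficients affine in the $5m+2$ variables. Thus (CRTO) is an SDP problem with one LMI of order $p+l+m+1$ and $m$ LMIs of order two. Let $w_{\rm C}$ be its optimal value.

**Theorem 1**

(i) *Every feasible solution of (CRTO) gives a feasible solution $(t,w)$ of (RTO).*

(ii) *Every feasible solution of (ARTO) extends to a feasible solution of (CRTO).*

(iii) *If Assumption 1 holds and $\varepsilon\le1/2$, then*
$$w^*\le w_{\rm C}\le(1+100\,\varepsilon^{3/2})\,w^* .$$

*Proof* (i) Given $u$ and $z\in\mathcal B$, set $\eta_i=z^\top D_i^\top G_iu$. Then $e_i+\eta_i=g_i$, the terms in $\omega$ vanish, and those in $\lambda$ and $\mu$ are nonpositive. The small LMIs give $t_i\ge0$ and $2\nu_ig_i-\chi_i\le t_ig_i^2$. By Lemma 3, $Q_i\le t_i(\kappa_i+h_i)g_i^2\le t_i\varphi_ig_i^2$, so (1) holds.

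(ii) Take $\nu=\chi=\omega=0$ and $\mu=0$. Since $\kappa_i\ge\check\kappa_i$, we have $\kappa_i(e_i+\eta_i)^2\ge\check\kappa_i(e_i^2+2e_i\eta_i)$.

(iii) The first inequality follows from (i). For the second, we begin with two scalings.

For $c>0$, replacing $Q$ by $cQ(u/c,z,\eta/c)$ changes the variables to
$$(t/c,\ \nu,\ c\chi,\ \omega,\ \lambda/c,\ c\mu,\ cw).$$
Hence, if variables satisfy all other constraints and have volume at most $cV$, then $w_{\rm C}\le cw$. We call this *rescaling*. Replacing $Q$ by $c^2Q(u/c,z,\eta/c)$ shows that $w_{\rm C}$ is homogeneous of degree two in $f$. The same scalings apply to (RTO).

We may therefore assume that
$$V=1,\qquad\max\{f^\top u:\ |e_i(u)|\le1\ (\forall i)\}=1 .$$
Let $\bar u$ be a maximizer and $\bar e_i=e_i(\bar u)$. By (3), $\|G_i\bar u\|\le\Gamma$. Substituting $(\bar u,0)$ in (1) gives $w^*\ge1$. By duality, $f^\top u=\sum_iq_ie_i(u)$ with $\sum_i|q_i|=1$. Thus $t_i^0=|q_i|$ satisfies $(f^\top u)^2\le\sum_it_i^0e_i(u)^2$.

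*Step 1: a first-order bound.* Apply Lemma 2 with $\sigma=\rho$ and $y=t^0/(2\varepsilon)$, so that $\mathbf 1^\top b\le2\varepsilon$. Take $t_i=(t_i^0+b_i)/\kappa_i$ and $\lambda=y+b$, and let $\nu,\chi,\omega,\mu$ vanish. By (4) at the nominal geometry and (5),
$$\sum_iQ_i\ge\frac{(f^\top u)^2}{1+2\varepsilon}.$$
Hence $Q\ge0$ for $w=1+2\varepsilon$. Rescaling gives
$$w^*\le w_{\rm C}\le(1+\varepsilon)^3(1+2\varepsilon)^2\le1+7\varepsilon+36\varepsilon^2.\tag{6}$$
For $1/100\le\varepsilon\le1/2$, this is at most $1+96\varepsilon^{3/2}$, as required. From now on let $\varepsilon<1/100$. Then (6) gives $w^*\le1+8\varepsilon$.

*Step 2: slack in the robust constraint.* Let $t^*$ be optimal for (RTO), and put
$$t'=(1+40\varepsilon^2)t^*,\qquad\beta=\sqrt\varepsilon/2,\qquad\alpha=2\beta+12\varepsilon\le2.2\sqrt\varepsilon\le0.22 .$$
Note that $\mathbf 1^\top t'\le1.004$. Fix $z\in\mathcal B$, and write $c_i=\kappa_i+h_i(z)$, $g_i=g_i(u,z)$ and $\bar g_i=g_i(\bar u,z)$. By Lemma 3,
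$$R(u):=w^*-2f^\top u+\sum_it_i'c_ig_i^2\ge0\qquad(\forall u).$$
Since $|\bar g_i-\bar e_i|\le\rho\Gamma=\varepsilon$ and $c_i\le(1-\varepsilon)^{-3}$,
$$R(\bar u)\le8\varepsilon-1+(1+40\varepsilon^2)(1-\varepsilon)^{-3}(1+\varepsilon)^2\le14\varepsilon .$$
Because $R$ is quadratic,
$$0\le R\big((1-\alpha)u+\alpha\bar u\big)=(1-\alpha)R(u)+\alpha R(\bar u)-\alpha(1-\alpha)\sum_it_i'c_i(g_i-\bar g_i)^2 .$$
Dividing by $1-\alpha\ge0.78$, we obtain
$$R(u)-\alpha\sum_it_i'c_i(g_i-\bar g_i)^2\ge-40\varepsilon^{3/2}.\tag{7}$$

*Step 3: choice of multipliers.* Choose, independently of $z$,
$$(t_i,\nu_i,\chi_i,\omega_i,\lambda_i)=t_i'\,\big(1,\ \bar e_i,\ \bar e_i^2,\ \kappa_i\bar e_i,\ 2/\beta\big).$$
The small LMIs hold. For arbitrary $\eta$, put $\Delta_i=\eta_i-z^\top D_i^\top G_iu$, so that $e_i+\eta_i=g_i+\Delta_i$. Expansion gives

$$
\begin{aligned}
Q_i=t_i'\Big[&c_ig_i^2-h_i(g_i-\bar e_i)^2+2\kappa_i(g_i-\bar e_i)\Delta_i\\
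&+\kappa_i\Delta_i^2+2h_i\bar e_i\Delta_i+\tfrac2\beta\big(\eta_i^2-\|D_i^\top G_iu\|^2\big)\Big].
\end{aligned}
$$

We use $h_i\le6\varepsilon\kappa_i$, $\kappa_i\le\min\{1,c_i\}$, and the inequalities

$$
\begin{aligned}
2\kappa_i(g_i-\bar e_i)\Delta_i&\ge-\beta c_i(g_i-\bar e_i)^2-\Delta_i^2/\beta,\\
\kappa_i\Delta_i^2+2h_i\bar e_i\Delta_i&\ge-h_i^2/\kappa_i\ge-36\varepsilon^2,\\
\Delta_i^2&\le2\eta_i^2+2\rho^2\|G_iu\|^2,\\
(g_i-\bar e_i)^2&\le2(g_i-\bar g_i)^2+2\varepsilon^2 .
\end{aligned}
$$

Since $\alpha c_i\le1$, they yield
$$Q_i\ge t_i'\Big[c_ig_i^2-\alpha c_i(g_i-\bar g_i)^2-37\varepsilon^2-\tfrac4\beta\rho^2\|G_iu\|^2\Big].$$
Now put $y=4t'/\beta$. Summing and applying (7) gives
$$w^*-2f^\top u+\sum_iQ_i\ge-44\varepsilon^{3/2}-\rho^2\sum_iy_i\|G_iu\|^2.\tag{8}$$

*Step 4: bracing.* Apply Lemma 2 to this $y$ with $\sigma=\rho$. Then $\mathbf 1^\top b\le32\varepsilon^{3/2}\,\mathbf 1^\top t'$. Increase $t_i$ by $b_i/\kappa_i$ and $\lambda_i$ by $b_i$. The small LMIs remain valid. By (4) at the nominal geometry, $\sum_iQ_i$ increases by at least $\rho^2\sum_iy_i\|G_iu\|^2$.

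Set $w=w^*+44\varepsilon^{3/2}$. By (8), $w-2f^\top u+\sum_iQ_i\ge0$ for all $(u,z,\eta)$ with $1-\|z\|^2\ge0$. The S-lemma (Lemma 5(ii)) provides $\mu\ge0$ such that $Q\ge0$ everywhere. The volume is at most
$$1+40\varepsilon^2+(1.01)^3\cdot32\cdot1.004\,\varepsilon^{3/2}\le1+38\varepsilon^{3/2}.$$
Rescaling and $w^*\ge1$ give
$$w_{\rm C}\le(1+38\varepsilon^{3/2})(1+44\varepsilon^{3/2})w^*\le(1+100\varepsilon^{3/2})w^*.\qquad\square$$

**Remark 1** Parts (i) and (ii) need neither Assumption 1 nor a bound on $\varepsilon$, and together they recover Theorem 1 of Hashimoto and Kanno (2015). By (i), the ratio in (iii) also bounds the true worst-case compliance of an optimal design of (CRTO). The constant 100 has not been optimized. For moderate $\varepsilon$, (6) gives the smaller ratio.

### 3.2 Formulation with arbitrary accuracy

A fine Euclidean net of $\mathcal B$ has size exponential in $l$. It is enough, however, to approximate the perturbation of each member, and this needs only polynomially many points.

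Fix an integer $k\ge1$ and put $\sigma=\sqrt d\,\rho/k$. Let $\mathcal S\subset\mathcal B$ consist of $0$ and the rows of all the matrices $\pm D_i/\rho$. With $\Pi$ the projection onto $\mathcal B$, define
$$\mathcal N_0=\{0\},\qquad\mathcal N_{j+1}=\{\Pi(\hat z+s/k):\ \hat z\in\mathcal N_j,\ s\in\mathcal S\},\qquad\mathcal N=\mathcal N_{k^2}.$$
These sets are nested, and $|\mathcal N|\le(2dm+1)^{k^2}$.

**Lemma 4** *For every $z\in\mathcal B$, there exists $\hat z\in\mathcal N$ with $\|D_i(z-\hat z)\|\le\sigma$ for all $i$.*

*Proof* Start from $\hat z=0$. While some $s\in\mathcal S$ satisfies $s^\top(z-\hat z)>1/k$, replace $\hat z$ by $\Pi(\hat z+s/k)$. Projection is nonexpansive, so each step lowers $\|z-\hat z\|^2$ by more than $1/k^2$. The process stops within $k^2$ steps. Every component of $D_i(z-\hat z)$ then has magnitude at most $\rho/k$. □

Put $\hat\kappa_i(\hat z)=(\|n_i+D_i\hat z\|+\sigma)^{-3}$, and consider

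$$
\begin{aligned}
(\mathrm{NRTO}_k)\text{:}\quad&\text{Minimize } w\quad\text{subject to}\quad t,\lambda\ge0,\ \ \mathbf 1^\top t\le V,\\
&w-2f^\top u+\sum_i\Big[\hat\kappa_i(\hat z)t_i\big(g_i(u,\hat z)+\eta_i\big)^2+\lambda_i\big(\eta_i^2-\sigma^2\|G_iu\|^2\big)\Big]\ge0\\
&\hspace{8cm}(\forall u,\eta;\ \hat z\in\mathcal N).
\end{aligned}\tag{9}
$$

This SDP problem has the same variables as (ARTO) and $|\mathcal N|$ LMIs of order $p+m+1$. Let $w_k$ be its optimal value.

**Theorem 2** *Problem $(\mathrm{NRTO}_k)$ is a safe approximation of (RTO). If Assumption 1 holds, $\rho\le1/2$ and $\theta=\sqrt d\,\varepsilon/k\le1/2$, then*
$$w^*\le w_k\le(1+16\theta)^2(1+2\theta)^3\,w^* .$$
*In particular, under Assumption 1 and $\rho\le1/2$, any $k\ge76\sqrt d\,\varepsilon/\gamma$ gives $w_k\le(1+\gamma)w^*$ for $0<\gamma\le1$.*

*Proof* Given $u$ and $z\in\mathcal B$, take $\hat z$ from Lemma 4 and set $\eta_i=(D_i(z-\hat z))^\top G_iu$. Then $g_i(u,\hat z)+\eta_i=g_i(u,z)$, the terms in $\lambda$ are nonpositive, and $\hat\kappa_i(\hat z)\le\varphi_i(z)$. Thus (9) implies (1).

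For the ratio, note that $\sigma\le\Gamma\sigma=\theta\le1/2$ and $1/2\le\|n_i+D_i\hat z\|\le3/2$. Hence
$$1/8\le\hat\kappa_i(\hat z)\le8,\qquad\hat\kappa_i(\hat z)\ge(1+2\theta)^{-3}\varphi_i(\hat z).$$
Let $t^*$ be optimal for (RTO). Apply Lemma 2 with $y=t^*/(2\theta)$, so that $\mathbf 1^\top b\le2\theta V$. Set $t=t^*+8b$ and $\lambda=y+b$.

We have $8\hat\kappa_ib_i\ge b_i$ and $y_i\ge\hat\kappa_it_i^*/(16\theta)$. By (4) and (5), the sum in (9) is at least
$$\sum_i\hat\kappa_it_i^*\Big[(g_i+\eta_i)^2+\frac{\eta_i^2}{16\theta}\Big]\ge\frac1c\sum_it_i^*\varphi_i(\hat z)g_i(u,\hat z)^2,$$
where $c=(1+16\theta)(1+2\theta)^3$. Applying (1) at $(u/c,\hat z)$ shows that (9) holds with $w=cw^*$.

The volume is at most $(1+16\theta)V$. Rescaling as in Theorem 1 proves the ratio. For the last assertion, the ratio is at most $e^{38\theta}\le e^{\gamma/2}\le1+\gamma$. □

## 4 Two limits on approximation

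Section 4.1 shows that (ARTO) does not have the accuracy of Theorem 1. Section 4.2 gives limits for all polynomial-time methods. The examples are planar with $E=1$, and constants in $O(\cdot)$ are absolute.

### 4.1 Error of the existing formulation

The following loss occurs in the design itself, and not just in the reported objective value.

**Theorem 3** *For every $0<r\le1/20$, there is an instance with $A=I$ that satisfies Assumption 1 and $\varepsilon\le6r$, in which every optimal design of (ARTO) has worst-case compliance at least $(1+\varepsilon/7)w^*$.*

*Proof* Take $N$ disjoint copies of a free node joined to two pin supports by a horizontal and a vertical member of unit length. Apply the load $(1,0)$ at each free node, and let $V=N$. Then $D_iD_i^\top=2r^2I$ and $\rho=\sqrt2\,r$. Lemma 1 with $\Gamma_0=\sqrt2$ gives Assumption 1 and $\varepsilon\le6r$. Write $\check\kappa=(1+2r)^{-3}$ and $c=1/(\check\kappa(1-4r))$.

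Give the vertical members volume $\tau=r/(1-2r)$ and the horizontal members volume $1-\tau$. Take $\lambda_i=\check\kappa t_i/(2r)$. After minimization over $\eta$, a copy with displacement $(u_1,u_2)$ contributes
$$\check\kappa\big[(1-2r)\big((1-\tau)u_1^2+\tau u_2^2\big)-r(u_1^2+u_2^2)\big]=u_1^2/c$$
to the sum in (2). Hence $w=Nc$ is feasible.

Conversely, consider any feasible solution with $w\le Nc$. Let $t_{\rm h}$ and $t_{\rm v}$ be its mean horizontal and vertical volumes. In (2), give every free node the displacement $c(1,\xi)$, and choose $\eta_i=-\sqrt2\,rc\sqrt{1+\xi^2}$. We place the supports to the left of and below the node, so that the strains are $c$ and $c\xi$. The terms in $\lambda$ vanish, and we obtain
$$\psi(\xi):=t_{\rm h}+t_{\rm v}\xi^2-2\sqrt2\,r\sqrt{1+\xi^2}\,(t_{\rm h}+t_{\rm v}\xi)\ge1-4r\qquad(\forall\xi).$$
But $\psi(1)=(1-4r)(t_{\rm h}+t_{\rm v})\le1-4r$. Thus $t_{\rm h}+t_{\rm v}=1$ and $\psi'(1)=0$, which gives $t_{\rm v}=\tau$. Even the nominal compliance of this design is therefore at least $N/t_{\rm h}\ge N(1+r)$.

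Now use instead the volumes $1-\tau'$ and $\tau'=r/\sqrt N$. Let $r_j$ be the norm of the perturbation of copy $j$, so that $\sum_jr_j^2\le r^2$ and $\sum_jr_j\le r\sqrt N$. In that copy, the axial forces are $1+O(r_j)$ and $O(r_j)$, and the lengths are $1+O(r_j)$. The compliance is
$$\sum_j\Big[\frac{1+O(r_j)}{1-\tau'}+\frac{O(r_j^2)}{\tau'}\Big]\le N+O(r\sqrt N).$$
So $w^*\le N+O(r\sqrt N)$. For large $N$, the ratio is at least $1+6r/7\ge1+\varepsilon/7$. □

### 4.2 Hardness of better ratios

We say that an algorithm *has ratio* $R$ if it outputs a number $w$ with $w^*\le w\le Rw^*$. This covers any method that returns a feasible solution $(t,w)$ of (RTO) with that accuracy.

**Theorem 4** *Fix $C>0$ and $0<\gamma<1$. Consider planar instances with rational data that satisfy Assumption 1 and $\rho\le1/2$. Unless P = NP, no polynomial-time algorithm has*

(i) *ratio $1+C\varepsilon^{3/2+\gamma}$ on all such instances with $\Gamma\le6$ and $\varepsilon\le1/2$; or*

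(ii) *ratio $2^{m^{1-\gamma}}$ on all such instances.*

*Proof* Given a graph on $n$ vertices, take $F$, $F^*$ and $y_1,\dots,y_N$ from Lemma 6. Computing the clique number is NP-hard, so it suffices to determine $F^*$ with error below $1/(16n^2)$. Let $s>0$ be a small rational number.

(i) *The instance.* For each $j$, take a free node with load $(1,0)$. Join it to three pin supports of its own by members with vectors
$$(1,\ s-s^2y_j(z)),\qquad(1,\ -s),\qquad(0,\ 1).$$
Only the first support moves. By (11), this corresponds to $r=ns^2$ and a rational matrix $A$ with $A^\top A=I$. Let $V=N$ and $L=\sqrt{1+s^2}$.

The nominal strains in a copy are $(u_1\pm su_2)/L^2$ and $u_2$, so we may take $\Gamma_0=2$. Since $\rho\le s^2$, Lemma 1 gives Assumption 1, $\Gamma\le6$ and $\varepsilon\le6s^2$. We claim that
$$w^*=L^4\big(N+X+O(Ns^4)\big),\qquad X=\tfrac14n^2s^2+\tfrac34s^3F^*.\tag{10}$$

Consider one copy and drop the index $j$. Let $p_+$ and $p_-$ be the inner products of its displacement with the first two member vectors. With $x=sy/(2-sy)$,
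$$u_1=\frac{1+x}2p_++\frac{1-x}2p_-,\qquad u_2=\frac{p_+-p_-}{2s-s^2y}.$$
The three members have
$$\varphi_ig_i^2=L^{-4}\varphi\,p_+^2,\qquad L^{-4}p_-^2,\qquad u_2^2,$$
respectively, where $\varphi=1+3s^3y+O(s^4)$. Also, $x=sy/2+s^2y^2/4+O(s^3)$. Hence (11) gives
$$\sum_jx_j^2=\tfrac14n^2s^2\|z\|^2+\tfrac34s^3F(z)+O(Ns^4).$$

*Upper bound.* Assign the volumes $1/2,1/2,0$. The compliance of a copy is
$$L^4\Big[\frac{(1+x)^2}{2\varphi}+\frac{(1-x)^2}2\Big]=L^4\big[1+x^2-\tfrac32s^3y+O(s^4)\big].$$
Summing and using $\sum_jy_j=0$ proves the upper bound in (10).

*Lower bound.* Let $z$ be the random maximizer in Lemma 6. In each copy $\mathbb Ey=0$, so $\bar x:=\mathbb Ex=O(s^2)$. Define a displacement depending on $z$ by
$$p_\pm=\frac{1\pm(x-\bar x)}{\sqrt{1+\mathbb Ex^2}}.$$
Then $\mathbb Ep_\pm^2\le1$. Since $p_+^2=1+O(s)$ and $\mathbb Ey=0$, we also have $\mathbb E[\varphi p_+^2]\le1+O(s^4)$. Moreover, $u_2=y/2+O(s)$, so $u_2^2\le L^{-4}$ for small $s$. Thus every member satisfies
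$$\mathbb E[\varphi_ig_i^2]\le L^{-4}(1+O(s^4)).$$
Next,
$$\mathbb Eu_1=\frac{1+\mathbb Ex^2-\bar x^2}{\sqrt{1+\mathbb Ex^2}}=1+\tfrac12\mathbb Ex^2+O(s^4),$$
and so $\mathbb E[f^\top u]=N+X/2+O(Ns^4)$. Substitute $cu$ in (1), take expectations, and optimize the scalar $c$. Every feasible solution satisfies
$$w\ge\frac{L^4(\mathbb E[f^\top u])^2}{N(1+O(s^4))}\ge L^4\big(N+X-O(Ns^4)\big).$$
This proves (10).

An algorithm as in (i) would therefore determine $F^*$ with error $O(Ns+CNs^{2\gamma})$. This is below $1/(16n^2)$ when $1/s$ is a sufficiently large polynomial in $n$.

(ii) Let $s=1/(KNn^2)$, where $K$ is a large absolute integer. Put
$$\Phi(z)=\prod_{j=1}^N(1-sy_j(z))^{-1},\qquad\Phi^*=\max_{z\in\mathcal B}\Phi(z)\ge1 .$$
Expanding the logarithm and using (11) gives
$$\log\Phi^*=\tfrac12n^2s^2+s^3F^*+O(Ns^4).$$
We build a staircase that multiplies the load by $\Phi(z)^M$, where $M$ is a perfect square.

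Let $J=MN$, extend $y_j$ periodically, and let $o_0,o_1,\dots$ alternate between the two coordinate unit vectors. Take free nodes $v_1,\dots,v_J$ and a pin support $v_{J+1}$, with $v_{j+1}=v_j+o_j$. Join $v_j$ to $v_{j+1}$ and to a pin support at
$$v_j+(1-sy_j(z))\,o_{j-1}-o_j .$$
Apply the load $o_0$ at $v_1$, and let $V=1$. Here $m=2J$, $\rho\le s$, $r=sn\sqrt M$, and $A$ is rational with $A^\top A=I$.

Going backward from $v_J$, each node is held by two nonparallel members. The structure is therefore stable and statically determinate for every $z$. By equilibrium, the force in member $(v_j,v_{j+1})$ has magnitude
$$T_j=\prod_{i\le j}(1-sy_i)^{-1}\le(1-s)^{-N}(\Phi^*)^M\le2(\Phi^*)^M .$$
The force in the other member added at $v_j$ has magnitude at most $2T_j$. All lengths lie in $[1,2]$.

The last chain member carries $\Phi(z)^M$ and has volume at most one, which bounds $w^*$ from below. The uniform design bounds it from above. Together,
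$$(\Phi^*)^{2M}\le w^*\le64m^2(\Phi^*)^{2M}.$$
An output $w$ as in (ii) thus satisfies
$$\frac{\log w}{2M}=\log\Phi^*+O\Big(\frac{\log m+m^{1-\gamma}}M\Big).$$
Since $m=2MN$, a polynomially large $M$ makes the last term at most $s^4$. We then obtain $F^*$ with error $O(Ns)=O(1/(Kn^2))$, which suffices. □

**Remark 2** By (10), ratio $1+s^4$ is already NP-hard for inverse-polynomial $s$. Hence, unless P = NP, the accuracy $1+\gamma$ of Theorem 2 cannot be reached in time polynomial in both the input size and $1/\gamma$, even for $\varepsilon\le1/2$.

## 5 Conclusions

For ground structures that remain stable over the uncertainty set, the accuracy of safe approximation is controlled by $\varepsilon=\Gamma\rho$. The formulation of Hashimoto and Kanno can have relative error of order $\varepsilon$. Adding $l$ rows and columns to its LMI, $3m+1$ variables and $m$ LMIs of order two, and sharpening its coefficients, reduces the error to $O(\varepsilon^{3/2})$ for $\varepsilon\le1/2$. This exponent is the best possible in polynomial time unless P = NP. For $\rho\le1/2$ and bounded $\varepsilon$, any fixed accuracy is reached by one SDP problem of polynomial size, although the degree of the polynomial is large.

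The hardness proofs use correlated perturbations of the supports. Whether a larger exponent is possible in the special case $A=I$ remains open. We have not tested the formulations numerically.

## Appendix: Technical lemmas

The first lemma collects two standard facts; see Pólik and Terlaky (2007).

**Lemma 5**

(i) *For symmetric $H$, the inequality $x^\top Hx+2b^\top x+c\ge0$ holds for all $x$ if and only if $\begin{bmatrix}c&b^\top\\ b&H\end{bmatrix}\succeq O$.*

(ii) *(S-lemma) Let $q_0,q_1$ be quadratic functions, with $q_1$ positive somewhere. If $q_1(x)\ge0$ implies $q_0(x)\ge0$, then $q_0-\mu q_1$ is nonnegative everywhere for some $\mu\ge0$.*

The second lemma is used in Theorem 4. For a graph with $n$ vertices, nonempty edge set $\mathcal E$ and clique number $q$, let $z$ have a coordinate for each vertex and each edge. Following Nesterov (2003), put
$$F(z)=\sum_{ab\in\mathcal E}z_az_bz_{ab},\qquad F^*=\max_{z\in\mathcal B}F(z).$$

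**Lemma 6**

(i) *$F^*=\sqrt{\frac2{27}(1-1/q)}$. The values for distinct $q\le n$ differ by at least $1/(8n^2)$.*

(ii) *There is a finitely supported random unit vector $z$ with $F(z)=F^*$ and $\mathbb Ez=0$.*

(iii) *One can construct in polynomial time rational linear forms $y_1,\dots,y_N$, with $|y_j|\le1$ on $\mathcal B$, such that*
$$\sum_jy_j=0,\qquad\sum_jy_j^2=n^2\|z\|^2,\qquad\sum_jy_j^3=3F(z).\tag{11}$$

*Proof* (i) Motzkin and Straus (1965) proved that the maximum of $\sum_{ab\in\mathcal E}x_ax_b$ over the probability simplex is $(1-1/q)/2$. Suppose that the vertex part of $z$ has norm $R$. By the Cauchy–Schwarz inequality, the largest value of $F$ is then $R^2\sqrt{1-R^2}\sqrt{(1-1/q)/2}$. Maximizing over $R$ gives the formula. The squares of two distinct values differ by at least $2/(27n^2)$, and the values sum to at most $2\sqrt{2/27}$. This gives the gap.

(ii) A maximizer has norm one because $F^*>0$. Multiply its coordinates $z_a$ by independent uniform signs $\delta_a$, and its coordinates $z_{ab}$ by $\delta_a\delta_b$.

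(iii) For each edge, take the four forms $(\delta z_a+\delta'z_b+\delta\delta'z_{ab})/2$ with $\delta,\delta'=\pm1$. Their first three power sums are $0$, $z_a^2+z_b^2+z_{ab}^2$ and $3z_az_bz_{ab}$. For any coordinate $z_c$, the pair $\pm z_c/2$ adds $z_c^2/2$ to the second sum and nothing to the others. Add such pairs until every coordinate has coefficient $n^2$. □
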